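\documentclass[11pt]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bussproofs}

\newtheorem{fact}{Fact}
\newcommand{\imply}{\ensuremath{\rightarrow}}
\newcommand{\mil}{\ensuremath{\mathbf{M}_{\rightarrow}}}

\title{Why does a normal proof of Haeusler's formula need an assumption $2^n$ times?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In this article we give a short proof of a theorem of Haeusler: every normal,
tree-shaped Natural Deduction proof of his formula $\varphi_n$, in purely
implicational minimal logic, has at least $2^n$ occurrences of one assumption.
We isolate sets of assumptions in which the letter to be derived is the rightmost
letter of just one formula. The relevant inferences are then forced, and the
bound is the identity $1+(1+2+\dots+2^{n-1})=2^n$. The proof is a single induction
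that starts from the definition of a normal derivation. The same argument gives
formulas of linear length whose normal proofs use an assumption at least $n!$ times.
\end{abstract}

\section{Introduction}\label{intro}

Implication alone is enough to make proof search difficult. Statman (see
\cite{Statman}) proved that provability in purely implicational minimal logic,
\mil, is PSPACE-complete. One obstacle for a proof procedure is that an assumption
may be needed again after it has been used. Buss and Iemhoff (\cite{BussIemhoff})
study such reuse in connection with the depth of cut-free proofs. Exponential lower
bounds on proof size are known even without normality, by work of Hrube\v{s}
(\cite{Hrubes}) for intuitionistic logic and of Je\v{r}\'abek (\cite{Jerabek}) for
its implicational fragment. Those bounds concern other formulas and are not used here.

Haeusler (\cite{Haeusler}) asked how often a single assumption may have to occur
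in a normal proof.\footnote{See also the later article \cite{HaeuslerENTCS}. Our
comparisons refer only to the text of \cite{Haeusler}.} By iterating an example
taken from Dowek and Jiang (\cite{DowekJiang}), he defined formulas
$\varphi_n=\xi_n\imply C$. His Theorem~1 says that a normal proof of $\varphi_n$
cannot have fewer than $2^n$ assumption occurrences of $\xi_n$. His argument, the
only one we know, treats $n=1$ with a Kripke model. It then takes a least
counterexample, examines the positions in which $\xi_n$ can occur, and prunes
sub-derivations throughout the tree to get a proof of $\varphi_{n-1}$. The decisive
point is that pruning takes the number of occurrences from below $2^n$ to below
$2^{n-1}$. This is asserted in \cite{Haeusler} without a supporting count.

This article proves the theorem by counting directly. We keep $n$ fixed and read
$\xi_n$ as a rule with $n$ premises, each an instance of Peirce's formula. Inside
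the derivation of premise $j$ the rule has to be applied again, and the assumptions
gained on the way are of no help with the premises of index greater than $j$. So
premise $j$ costs at least $2^{n-j}$ occurrences, and it remains to add. We need no
semantics, no sub-formula principle, no comparison between proofs of $\varphi_n$ and
of $\varphi_{n-1}$, and no separate base case.

The tools are standard. The shape of normal derivations is due to Prawitz
(\cite{Prawitz}). Selecting an assumption by its rightmost letter is the basis of
Ben-Yelles's search for inhabitants of simple types (see \cite[Chapter~8]{Hindley}).
What we contribute is the induction hypothesis that turns this search into a count.

In section~\ref{logic} we fix the terminology and prove the two facts on normal
derivations that we use. Section~\ref{formulas} presents the formulas, and
section~\ref{bound} proves the lower bound. Section~\ref{size}, which the proof does
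not depend on, discusses formula length and Sequent Calculus.

\section{Normal derivations in purely implicational minimal logic}\label{logic}

Formulas of \mil\ are built from propositional letters with $\imply$, which
associates to the right. Each formula can be written in exactly one way as
$\beta_1\imply\cdots\imply\beta_m\imply p$, with $m\ge 0$ and $p$ a letter. We call
$p$ its \emph{head}. Derivations are trees built from assumptions by the rules
\begin{center}
\AxiomC{$[\beta]$}
\noLine
\UnaryInfC{$\vdots$}
\noLine
\UnaryInfC{$\gamma$}
\RightLabel{$\imply$-Intro}
\UnaryInfC{$\beta\imply\gamma$}
\DisplayProof
\qquad\qquad
\AxiomC{$\beta$}
\AxiomC{$\beta\imply\gamma$}
\RightLabel{$\imply$-Elim}
\BinaryInfC{$\gamma$}
\DisplayProof
\end{center}
An introduction discharges any number of occurrences of $\beta$, possibly none. In
an elimination, $\beta\imply\gamma$ is the \emph{major} premise and $\beta$ the
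\emph{minor} one. A derivation is \emph{from $\Gamma$} if all its open assumptions
belong to the set $\Gamma$, and it is a \emph{proof} if it has no open assumption.
It is \emph{normal} if no major premise is the conclusion of an introduction.

\begin{fact}\label{head}
A normal derivation of $\gamma$ from $\Gamma$ that does not end with an introduction
consists of an open assumption $\beta_1\imply\cdots\imply\beta_m\imply\gamma$
followed by $m\ge0$ eliminations, whose minor premises $\beta_1,\ldots,\beta_m$ have
normal derivations from $\Gamma$. This applies in particular whenever $\gamma$ is a
letter, and then the assumption has head $\gamma$.
\end{fact}

\begin{proof}
Go up from the conclusion through major premises. By normality we meet only
eliminations until we reach an assumption, and eliminations discharge nothing. \qed
\end{proof}

\begin{fact}\label{move}
A normal derivation of $\beta\imply\gamma$ from $\Gamma$ yields a normal derivation
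of $\gamma$ from $\Gamma\cup\{\beta\}$, in which each assumption other than $\beta$
has as many open occurrences as before.
\end{fact}

\begin{proof}
If the derivation ends with an introduction, delete that inference. Otherwise, append
an elimination whose minor premise is a new assumption $\beta$. \qed
\end{proof}

\section{Proving $\varphi_n$ with exponentially many assumptions}\label{formulas}

The formulas below are those of \cite{Haeusler}. We only add names for two of their
sub-formulas.

\begin{definition}
Let $C,D_1,D_2,\ldots$ be distinct letters. Put $\xi_0=C$ and, for $i>0$,
\[
\alpha_i=(D_i\imply\xi_{i-1})\imply D_i,\qquad
\pi_i=\alpha_i\imply D_i,\qquad
\xi_i=\pi_i\imply\xi_{i-1}.
\]
For $n>0$, let $\varphi_n=\xi_n\imply C$.
\end{definition}

The formulas $D_i$, $\alpha_i$ and $\pi_i$ all have head $D_i$. The head of $\xi_i$
is $C$, since
\begin{equation}\label{flat}
\xi_i=\pi_i\imply\pi_{i-1}\imply\cdots\imply\pi_1\imply C .
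\end{equation}
We first recall Haeusler's construction, which shows that the lower bound is attained.

\begin{proposition}[\cite{Haeusler}]\label{upper}
For each $n>0$, some normal proof of $\varphi_n$ has exactly $2^n$ assumption
occurrences of $\xi_n$.
\end{proposition}

\begin{proof}
Let $\Sigma_n$ be the assumption $\xi_n$. For $i=n,\ldots,1$, let $\Sigma_{i-1}$ be
\begin{prooftree}
\AxiomC{$[D_i]^1$}
\UnaryInfC{$\pi_i$}
\AxiomC{$\Sigma_i$}
\noLine
\UnaryInfC{$\xi_i$}
\BinaryInfC{$\xi_{i-1}$}
\RightLabel{1}
\UnaryInfC{$D_i\imply\xi_{i-1}$}
\AxiomC{$[\alpha_i]^2$}
\BinaryInfC{$D_i$}
\RightLabel{2}
\UnaryInfC{$\pi_i$}
\AxiomC{$\Sigma_i$}
\noLine
\UnaryInfC{$\xi_i$}
\BinaryInfC{$\xi_{i-1}$}
\end{prooftree}
No $\Sigma_i$ ends with an introduction, so all of them are normal. Each step doubles
the number of open assumptions, all of which are $\xi_n$. Thus $\Sigma_0$ derives $C$
from $2^n$ of them, and one introduction gives $\varphi_n$. \qed
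\end{proof}

\section{The lower bound for assumption occurrences in \mil}\label{bound}

In this section we prove Haeusler's theorem. We show more: if all the formulas
$D_i,\alpha_i,\pi_i$ with $i\le k$ may be used freely, then $\xi_n$ is still needed
$2^{n-k}$ times.

\begin{theorem}\label{lower}
For each $n>0$, every normal proof of $\varphi_n$ in \mil\ contains at least $2^n$
assumption occurrences of $\xi_n$ that are discharged by its last rule.
\end{theorem}

\begin{proof}
Write $\#\Pi$ for the number of open occurrences of the assumption $\xi_n$ in $\Pi$.
For $0\le k\le n$ let
\[
\Gamma_k=\{\xi_n\}\cup\{D_i,\ \alpha_i,\ \pi_i : 1\le i\le k\}.
\]
We prove, by downward induction on $k$, that
\begin{equation}\label{claim}
\#\Pi\ge 2^{n-k}\quad\text{for every normal derivation $\Pi$ of $C$ from $\Gamma_k$.}
\end{equation}
The theorem is the case $k=0$. Indeed, a normal proof of $\varphi_n$ has no open
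assumption, so by fact~\ref{head} it ends with an introduction, applied to a normal
derivation of $C$ from $\Gamma_0=\{\xi_n\}$.

Let $\Pi$ be as in (\ref{claim}). The only formula in $\Gamma_k$ with head $C$ is
$\xi_n$. By fact~\ref{head} and (\ref{flat}), $\Pi$ applies one occurrence of $\xi_n$
to normal derivations $\Pi_n,\ldots,\Pi_1$ of $\pi_n,\ldots,\pi_1$ from $\Gamma_k$.
Take any $j$ with $k<j\le n$.
\begin{enumerate}
\item Fact~\ref{move} turns $\Pi_j$ into a normal derivation of $D_j$ from
$\Gamma_k\cup\{\alpha_j\}$.
\item As $j>k$, the only formula in this set with head $D_j$ is $\alpha_j$. By
fact~\ref{head}, the derivation applies $\alpha_j$ to a normal derivation, from the
same set, of
\[
D_j\imply\xi_{j-1}\;=\;D_j\imply\pi_{j-1}\imply\cdots\imply\pi_1\imply C .
\]
\item Fact~\ref{move}, used $j$ times, turns the latter into a normal derivation of
$C$ from $\Gamma_k\cup\{\alpha_j,D_j,\pi_{j-1},\ldots,\pi_1\}\subseteq\Gamma_j$.
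\end{enumerate}
No assumption added or removed in these steps has head $C$, so $\#$ does not change.
The induction hypothesis therefore gives $\#\Pi_j\ge 2^{n-j}$, and
\[
\#\Pi\;\ge\;1+\sum_{j=k+1}^{n}2^{n-j}\;=\;2^{n-k}.
\]
For $k=n$ the sum is empty and no induction hypothesis is used. \qed
\end{proof}

\section{Formula length and Sequent Calculus}\label{size}

Theorem~\ref{lower} is exponential in $n$, and so in the number of distinct
sub-formulas of $\varphi_n$. However, $\xi_i$ contains two copies of $\xi_{i-1}$ and
three of $D_i$, so $\varphi_n$ written in full has $2^{n+2}-2$ occurrences of letters.
The bound is only linear in this length. Our argument does not rely on the nesting,
and removing it gives shorter formulas with a faster growing bound. Put
\[
\alpha'_i=(D_i\imply C)\imply D_i,\qquad
\pi'_i=\alpha'_i\imply D_i,\qquad
\xi'_n=\pi'_n\imply\cdots\imply\pi'_1\imply C .
\]

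\begin{proposition}\label{factorial}
For $n>0$, the formula $\xi'_n\imply C$, which has $4n+2$ occurrences of letters, is
provable in \mil. Each of its normal proofs has at least $n!$ assumption occurrences
of $\xi'_n$.
\end{proposition}

\begin{proof}
For $S\subseteq\{1,\ldots,n\}$ let
$\Gamma_S=\{\xi'_n\}\cup\{D_i,\alpha'_i: i\in S\}$ and $m=n-|S|$. We show by
induction on $m$ that $C$ is derivable from $\Gamma_S$, and that every normal such
derivation has at least $m!$ open occurrences of $\xi'_n$. The case $S=\emptyset$
gives the proposition.

For derivability it is enough to derive each $\pi'_j$. If $j\in S$, it follows from
$D_j$. If $j\notin S$, derive $C$ from $\Gamma_{S\cup\{j\}}$, discharge $D_j$, apply
$\alpha'_j$, and discharge $\alpha'_j$.

For the bound, a normal derivation of $C$ from $\Gamma_S$ applies one occurrence of
$\xi'_n$ to derivations of $\pi'_n,\ldots,\pi'_1$, which settles $m=0$. For each
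$j\notin S$, no formula of $\Gamma_S$ has head $D_j$. So steps 1--3 above, with
$D_j\imply C$ in place of $D_j\imply\xi_{j-1}$ and one use of fact~\ref{move} in
step~3, turn the derivation of $\pi'_j$ into a normal derivation of $C$ from
$\Gamma_{S\cup\{j\}}$ with the same count. For $m>0$ the total is thus at least
$m\cdot(m-1)!$. \qed
\end{proof}

The count in theorem~\ref{lower} is specific to Natural Deduction. In \cite{Haeusler}
the bound is also said to apply to cut-free Sequent Calculus. As a bound on symbols
this is immediate from the length of $\varphi_n$, but it does not hold for the number
of uses of $\xi_n$. Take axioms $\Xi,\gamma\Rightarrow\gamma$ for arbitrary $\gamma$,
and a left rule that keeps its principal formula. Working backwards from
$\Xi,\xi_i\Rightarrow\pi_i$, apply the right rule, the left rule on $\alpha_i$, the
right rule, the left rule on $\xi_i$, and the right rule. All the leaves are axioms,
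on $D_i$ or on $\xi_{i-1}$. Hence one more left rule on $\xi_i$ reduces
$\Xi,\xi_i\Rightarrow C$ to $\Xi,\xi_i,\xi_{i-1}\Rightarrow C$. Doing this for
$i=n,\ldots,1$ gives a cut-free proof of $\varphi_n$ with $6n+1$ inferences, only two
of which act on $\xi_n$. The left rule stores $\xi_{i-1}$ for later use, whereas the
tree of proposition~\ref{upper} derives it anew each time.

\section{Conclusion}

The least number of assumption occurrences of $\xi_n$ in a normal proof of
$\varphi_n$ is exactly $2^n$, and the lower bound follows from comparing heads of
formulas. The proof also shows what is being counted. Unfolding the induction, we
find a separate occurrence of $\xi_n$ for each increasing sequence
$j_1<\cdots<j_r$ of premises entered, including the empty one. There is thus one
occurrence for each subset of $\{1,\ldots,n\}$.

\end{document}
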